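\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\ZZ{\mathbb{Z}}
\def\EP{\mathbb{E}_{\mathsf{P}}}
\def\on{\mathbf{1}}
\def\Reg{\mathcal{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Estimating Rare Symbols with a Known Partition:\\ The Sharp Asymptotic Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the probabilities of the symbols seen exactly $l$ times in $n$ i.i.d.\ samples, when a partition of the alphabet into $K$ sets is given and one value is assigned per set. For two sets, Balasundaram and Thangaraj bounded the squared-error regret against the oracle by a term of order $1/n$. We determine the minimax regret with its leading constant, in the worst case over alphabets, partitions and distributions, for $l+1=n^{o(1)}$ and $K\le n^{1-\eta}$ with $\eta>0$ fixed. With $L=\log(n/K)$, it is asymptotic to $KL^2/n^2$ for $l\ll L$ and to $2KlL/n^2$ for $l\gg L\log^6L$, and one formula covers all intermediate counts. In this range, the add-one Good--Turing estimator is asymptotically minimax exactly when $l\le(2/\pi^4+o(1))L\log^2L$. For two sets that are required to be ordered by probability, our bounds match within a factor of two.
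\end{abstract}

\section{Introduction}

Suppose that $X^n=(X_1,\dots,X_n)$ is an i.i.d.\ sample from an unknown distribution $p$ on a large alphabet. A natural estimator gives one common probability to all symbols that occur $l$ times. Balasundaram and Thangaraj \cite{BT} proposed using side information to refine this. In their Model 2, the alphabet is split into two known sets $A$ and $B$, thought of as the rarer and the commoner symbols, and each set receives its own value. The benefit is that the best two values fit better than the best single value. The cost, which we call the regret, is that these values must be estimated. For any split, \cite[Theorem 3.6]{BT} gives the regret bound $\frac{c_l'}{n}\big(\frac1{p(A)}+\frac1{p(B)}\big)$. For fixed $l$, this has the same order as the largest possible benefit. Lower bounds for the model were left to future work.

The regret in one set is $\EE[(M_l-\hat M_l)^2/\phi_l]$, where $M_l$ and $\phi_l$ are the total mass and the number of its symbols seen $l$ times. Without the division by $\phi_l$, this is the classical problem of Good and Turing \cite{Good}. The minimax rate for the missing mass was found in \cite{RTS} and its constant in \cite{YY}, and rates for general counts are given in \cite{Yi}. Regret against oracles has mainly been studied in KL divergence, summed over all counts and up to logarithmic factors \cite{AJOS,OS,HNSW}. Poisson empirical Bayes theory \cite{PW} uses squared error, but it also sums over counts, and its oracle knows only the prior. We know of no earlier sharp result for the regret at a single count. The random denominator matters: it makes a small group of badly misleading counts as costly as a large one.

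In this article, we find the minimax regret to first order for $K\le n^{1-\eta}$ sets and $l+1=n^{o(1)}$. For $K=2$ and fixed $l$, the answer is $(2+o(1))\log^2n/n^2$. Thus the bound of \cite{BT} can be improved by a factor of order $n/\log^2 n$ and freed of $p(A)$ and $p(B)$, and no estimator improves it further in the worst case. Like that bound, our main result places no order constraint on $p$. Imposing one changes the answer by a factor of at most $K$.

For small counts, Good--Turing with one added to the denominator attains the minimax regret. For large counts it must be smoothed. The possible amount of smoothing is governed by polynomial approximation with an exponential weight, which produces a sharp threshold at $l\sim\frac{2}{\pi^4}\log n\,(\log\log n)^2$ when $K$ is fixed.

\noindent\textbf{Organization of the Paper.} Section~\ref{sec:prelim} collects notation and standard facts. The results are in Section~\ref{sec:results}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}. Section~\ref{sec:proofs} contains the proofs.

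\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $p$ for the distribution, keeping $\pi$ for the constant. Logarithms are natural, and $x\ll y$ means $x/y\to0$. Let $N_i$ be the count of symbol $i$, and put $\lambda_i=np_i$ and $r=l+1$. For a set $A$ of symbols, let
\[
S_l^A=\{i\in A:N_i=l\},\qquad \phi_l^A=|S_l^A|,\qquad M_l^A=\sum_{i\in S_l^A}p_i .
\]
A term divided by the size of an empty set is read as zero. We write $P_\lambda(j)=e^{-\lambda}\lambda^j/j!$ and $h(u)=u-1-\log u$.

\subsection{Preliminaries}

\subsubsection{Poisson counts}
Let $\EP$ denote expectation when the $N_i$ are independent Poisson variables with means $\lambda_i$. We have
\begin{equation}\label{eq:tilt}
P_\lambda(l+j)=\beta_j\,(\lambda/r)^jP_\lambda(l),\qquad \beta_j=\frac{r^j\,l!}{(l+j)!}\le1\qquad(j\ge-l).
\end{equation}
The actual counts are distributed as Poisson counts conditioned on having sum $n$. Hence the probability of an event is at most $e\sqrt n$ times its Poisson probability. Next, take a set of symbols with $\sum\lambda_i=\Sigma\le n/2$, and prescribe counts for them with total $y\le n/2$. By Stirling's formula, the ratio of the actual probability of these counts to their Poisson probability is
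\begin{equation}\label{eq:ratio}
\frac{P_{n-\Sigma}(n-y)}{P_n(n)}=\exp O\Big(\frac{1+y+(y-\Sigma)^2}{n}\Big).
\end{equation}

\subsubsection{The van Trees inequality}
We use the following form \cite{GL}. Let $t$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. Suppose that the probabilities of a discrete observation are positive and smooth in $t$, with Fisher information at most $\mathcal I$, and that $\theta_t$ is smooth in $t$. Then every estimator satisfies
\begin{equation}\label{eq:vt}
\EE(\hat\theta-\theta_t)^2\ge\frac{(\EE\,\theta_t')^2}{\mathcal I+\pi^2}.
\end{equation}

\section{Problem Formulation and Results}\label{sec:results}

A partition of a finite alphabet into parts $A_1,\dots,A_K$ is known. For each part $A$, a $K$-level estimator assigns a value $\hat p^A$ to all symbols in $S_l^A$. This value may depend on the entire sample. The error is $Q_l=\sum_A\sum_{i\in S_l^A}(p_i-\hat p^A)^2$. An oracle that knows $p$ minimizes $Q_l$ by choosing $M_l^A/\phi_l^A$. The regret is the expected excess error,
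\begin{equation}\label{eq:regret}
\Reg(p,\hat p)=\EE\sum_A\phi_l^A\Big(\frac{M_l^A}{\phi_l^A}-\hat p^A\Big)^2 .
\end{equation}
For $K=2$, this is the quantity in \cite[Theorem 3.6]{BT}. We call each summand the \emph{loss} of its part. Let $\Reg^*$ be the supremum of $\inf_{\hat p}\sup_p\Reg(p,\hat p)$ over all finite alphabets and partitions into $K$ parts. We allow zero probabilities, which by continuity does not change $\Reg^*$.

Throughout, $n\to\infty$, and $K$ and $l$ may depend on $n$ subject to
\begin{equation}\label{eq:range}
1\le K\le n^{1-\eta}\ \text{ for a fixed }\eta\in(0,1),\qquad r=l+1=n^{o(1)}.
\end{equation}
Put $L=\log(n/K)$, let $u>1$ solve $rh(u)=L$, and put $s=\log u$. Roughly, $ru/n$ is the largest probability at which every part can contain symbols seen only $l$ times. Define
\[
\Omega=\min\Big(\pi,\frac{s\log L}{\pi}\Big),\qquad
J(x)=\frac1{2\pi}\int_{-x}^{x}|e^{i\omega}-1|^2d\omega=\frac2\pi(x-\sin x).
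\]
With $J=J(\Omega)$, the regret per part will turn out to be $\rho/n^2$, where
\begin{equation}\label{eq:rho}
\rho=r^2\Big[(u-1)^2+\frac{3u-1}{2}\,J\Big].
\end{equation}
When $\Omega=\pi$, this equals $r^2(u^2+u)$.

\subsection{Upper Bounds}

The add-one Good--Turing estimator is
\begin{equation}\label{eq:gt}
\hat p^A=\frac rn\cdot\frac{\phi_{l+1}^A}{\phi_l^A+1}.
\end{equation}
This is a standard form of Robbins' rule \cite{Robbins,PW}, applied within each part.

\begin{theorem}\label{thm:gt}
Under \eqref{eq:range}, the estimator \eqref{eq:gt} has regret at most $(1+o(1))Kr^2(u^2+u)/n^2$, uniformly over alphabets, partitions and distributions.
\end{theorem}

For $l\gg L$, we smooth the sequence $(\phi_j^A)_j$ first. Smoothing was proposed by Good \cite{Good}, and linear smoothers with guarantees appear in \cite{AJOS}. The sharp constant requires a suitable choice of filter. Fix $\eps\in(0,1/10)$, put $\sigma=(1+3\eps)s$ and $D=2\lceil L\log L\rceil$, and define real coefficients $c_j$ by
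\begin{equation}\label{eq:filter}
F(\zeta)=1-\prod_{k\in\ZZ}\tanh^D\Big(\frac{\pi(\zeta+2\pi k)}{2\sigma}\Big)=\sum_{j\in\ZZ}c_je^{ij\zeta}.
\end{equation}
Let $w=(1+\eps)rs$, and let $\clip$ be the projection onto $I=[r-w,r+w]$. The smoothed estimator is
\begin{equation}\label{eq:smooth}
\hat p^A=\frac1n\clip\Big(\frac{r\tilde\phi_{l+1}^A}{\tilde\phi_l^A}\Big),\qquad
\tilde\phi_k^A=\sum_{j=1}^{2r}c_{j-k}\,\phi_j^A,
\end{equation}
with $\hat p^A=r/n$ if the denominator vanishes.

\begin{theorem}\label{thm:smooth}
Assume \eqref{eq:range} and $l/L\to\infty$. The estimator \eqref{eq:smooth} has regret at most $(1+C_0\eps+o(1))K\rho/n^2$, uniformly over alphabets, partitions and distributions. Here $C_0$ is an absolute constant.
\end{theorem}

\subsection{Lower Bound and Minimax Regret}

\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, $\Reg^*\ge(1-o(1))K\rho/n^2$. For $l\ge1$, this lower bound holds for every partition whose parts each have at least $n/K$ symbols. If $p$ must satisfy $\max_{A_k}p_i\le\min_{A_{k+1}}p_i$ for all $k<K$, both statements hold with $\rho$ in place of $K\rho$.
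\end{theorem}

Together, the three theorems give our main result.

\begin{theorem}\label{thm:main}
Under \eqref{eq:range},
\[
\Reg^*=(1+o(1))\frac{K\rho}{n^2}.
\]
Let $l^*=2\pi^{-4}L\log^2L$. The worst-case regret of \eqref{eq:gt} is $(1+o(1))\Reg^*$ if and only if $\limsup l/l^*\le1$.
\end{theorem}

Away from the transitions, \eqref{eq:rho} simplifies to
\[
\rho\sim
\begin{cases}
L^2, & l\ll L,\\
2l^2, & L\ll l\le l^*,\\
\frac{2\sqrt2}{3\pi^4}\,l^{1/2}L^{3/2}\log^3L, & l^*\ll l\ll L\log^6L,\\
2lL, & l\gg L\log^6L .
\end{cases}
\]

\subsection{The Gain from Two Levels}

The gain of the two-level oracle in \cite[Eq.\ (26)]{BT} involves a random denominator, which is named there as the obstacle to lower bounds. It can be removed at little cost. For $K=2$, put $m_A=\EE\phi_l^A$ and $\bar p_A=\EE M_l^A/m_A$, and likewise for $B$. Let
\[
\Gamma=\frac{m_Am_B}{m_A+m_B}(\bar p_A-\bar p_B)^2,
\]
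with $\Gamma=0$ if $m_Am_B=0$.

\begin{corollary}\label{cor:gain}
Let $K=2$ and $r=n^{o(1)}$. The expected error $\EE Q_l$ of any one-level rule, including the one-level oracle, exceeds that of \eqref{eq:gt} by at least $\Gamma-O((l+\log n)^2/n^2)$, uniformly over alphabets, partitions and distributions.
\end{corollary}

\section{Examples}\label{sec:examples}

In both examples, $l$ is fixed, $n$ is even and $|A|=|B|=n/2$.

\noindent\textbf{An uninformative partition.} Let $p$ be uniform. The estimator in \cite[Eq.\ (22)]{BT} normalizes by the number of samples in $A$ rather than by $n$. By the law of large numbers, it satisfies $n\hat p^A\to2$ and $n\hat p^B\to2$ in probability, while $(\phi_l^A+\phi_l^B)/n\to1/(e\,l!)$. Its regret is therefore at least $(1-o(1))/(e\,l!\,n)$. So the improvement in Theorem~\ref{thm:gt} needs a change of estimator as well as a new analysis.

\noindent\textbf{An informative partition.} Let $p_i=1/(2n)$ on $A$ and $p_i=3/(2n)$ on $B$, as in the synthetic experiment of \cite{BT}. Then $\Gamma=\Theta(1/n)$, so every one-level rule has expected error at least of order $1/n$. The two-level oracle has error zero, so \eqref{eq:gt} has expected error $O(\log^2n/n^2)$.

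\section{Conclusions}\label{sec:concl}

In the range \eqref{eq:range}, each level of a known partition costs $(1+o(1))\rho/n^2$ in the worst case. For fixed $l$, even $n^{1-\eta}$ levels can therefore be used at a total cost of $o(1/n)$. We have not treated counts that grow as a power of $n$. Under an order constraint the exact constant remains open, and for two sets the regret lies asymptotically between $\rho/n^2$ and $2\rho/n^2$.

\section{Proofs}\label{sec:proofs}

We fix $\eps\in(0,1/10)$ and take $n$ large. Positive constants $c,C$ may depend on $\eps$ and $\eta$, while $O(\eps)$ hides an absolute constant. All error terms are uniform in the alphabet, the partition and $p$. Note that $\eta\log n\le L\le\log n$. Since $u/2-1\le h(u)\le u-1$, we have $ru\le2(r+L)=n^{o(1)}$ and $\rho\ge L^2$.

By passing to subsequences, it suffices to consider two cases.
\begin{enumerate}
\item \emph{Case I: $s$ is bounded away from zero.} Then $\Omega=\pi$ and $\rho=r^2(u^2+u)$.
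\item \emph{Case II: $s\to0$,} or equivalently $l/L\to\infty$. Then $s=n^{-o(1)}$ and
\begin{equation}\label{eq:caseII}
rs^2\sim2L,\qquad rs\gg L,\qquad \Omega\gg s,\qquad J\asymp\Omega^3,\qquad \rho\sim r^2(s^2+J).
\end{equation}
\end{enumerate}
We also use $J(ax)\ge a^3J(x)$ for $0\le a\le1$ and $0\le x\le\pi$, which follows from concavity of the sine.

Put $\Lambda=100(r+\log n)$, and call a symbol \emph{heavy} if $\lambda_i\ge\Lambda$. There are at most $n$ heavy symbols. By the Chernoff bound, each has count at most $2r$ with probability at most $n^{-12}$, under either sampling model. Both of our estimators use only counts up to $2r$ and have loss at most $4$ in each part. Deleting the heavy symbols from the parts thus changes $n^2\Reg$ by $o(1)$. We do so in the proofs of the upper bounds.

\subsection{Proof of Theorem~\ref{thm:gt}}

Fix a part $A$, and write $S,\phi,M$ for $S_l^A,\phi_l^A,M_l^A$. Put $\psi=r\phi_{l+1}^A/n$ and $\beta=\Lambda/n$, and define
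\[
W=W(S)=\frac1\phi\sum_{i\ne j\in S}p_ip_j .
\]
The loss of the part is
\[
\frac1\phi\sum_{i\in S}p_i^2+W-\frac{2M\psi}{\phi+1}+\frac{\phi\psi^2}{(\phi+1)^2}.
\]
Let $\EE_t$ denote expectation with $t$ samples. For any function $g$ of the count vector,
\begin{equation}\label{eq:sizebias}
\EE_t[N_jg(N)]=tp_j\,\EE_{t-1}\,g(N+e_j).
\end{equation}
Since $\psi=n^{-1}\sum_{j\in A}N_j\on\{N_j=r\}$, applying \eqref{eq:sizebias} once or twice gives
\begin{align*}
\EE_n\frac{M\psi}{\phi+1}&=\EE_{n-1}\sum_{j\in S}\frac{p_j(M-p_j)}{\phi}=\EE_{n-1}W,\\
\EE_n\frac{\phi\psi^2}{(\phi+1)^2}&=\frac{n-1}{n}\EE_{n-2}\sum_{i\ne j\in S}p_ip_j\frac{\phi-2}{(\phi-1)^2}+\frac rn\EE_{n-1}\frac{M(\phi-1)}{\phi^2}
\le\EE_{n-2}W+\frac rn\EE_{n-1}\frac M\phi .
\end{align*}
The expected loss is therefore at most
\begin{equation}\label{eq:gtbound}
\EE_n\Big[\frac1\phi\sum_{i\in S}p_i^2\Big]+\frac rn\EE_{n-1}\frac M\phi+\big(\EE_nW-2\EE_{n-1}W+\EE_{n-2}W\big).
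\end{equation}

The last term equals $\sum_{a,b\in A}p_ap_b\,\EE_{n-2}\nabla_a\nabla_bW$, where $\nabla_a$ is the change caused by one more occurrence of $a$. Adding a symbol $a$ to a set $S_0$ of size $k$ changes $W$ by $(2p_a\,p(S_0)-W(S_0))/(k+1)$. Since $W(S_0)\le k\beta^2$ and $p(S_0)\le k\beta$, it follows that $|\nabla_a\nabla_aW|\le4\beta^2$.

For $a\ne b$, the mixed difference vanishes unless $N_a,N_b\in\{l-1,l\}$. In that case, with $S_0=S\setminus\{a,b\}$ and $k=|S_0|$,
\[
|\nabla_a\nabla_bW|=\Big|\frac{2W(S_0)-2(p_a+p_b)p(S_0)}{(k+1)(k+2)}+\frac{2p_ap_b}{k+2}\Big|\le\frac{4\beta^2}{k+2}\le\frac{4\beta^2}{|S\cup\{a\}|}.
\]
Now $\sum_{a\in S}p_a/\phi\le\beta$, and \eqref{eq:sizebias} gives
\[
\EE_{n-2}\sum_{a\in A}\frac{p_a\on\{N_a=l-1\}}{\phi+1}\le\frac{l}{n-1}\le\beta .
\]
So the last term of \eqref{eq:gtbound} is at most $12\beta^3p(A)$.

Put $\lambda^*=(1+\eps)ru$. Suppose that $\lambda_i>\lambda^*$. With $n$ or $n-1$ samples, the Chernoff bound and convexity of $h$ give
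\[
\PP(N_i\le r)\le e^{-rh((1+\eps/2)u)}\le e^{-(1+\eps/2)L}.
\]
There are at most $n$ such symbols, so the expected number of parts in which $S$ contains one is at most $Ke^{-\eps L/2}$. Summing \eqref{eq:gtbound} over the parts yields
\[
n^2\Reg\le K\lambda^*(\lambda^*+r)+2\Lambda^2Ke^{-\eps L/2}+12\Lambda^3/n+o(1).
\]
Let $n\to\infty$ and then $\eps\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:smooth}}

We are in Case II. We first bound moments of sums over symbols, then study the filter, and finally bound the loss.

\begin{lemma}\label{lem:var}
For multinomial counts with $p_i\le\beta\le1/2$ on $A$, and any functions $f_i$,
\[
\Var\sum_{i\in A}f_i(N_i)\le(1+4\beta)\sum_{i\in A}\Var f_i(N_i).
\]
\end{lemma}

\begin{IEEEproof}
We use the Hoeffding decomposition, omitting symbols with $p_i=0$. Put $\xi_i(x)=(\on\{x=i\}-p_i)/\sqrt{p_i(1-p_i)}$. Then $f_i(N_i)-\EE f_i(N_i)$ is a linear combination of the unit-variance variables
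\[
e_{ik}=\binom nk^{-1/2}\sum_{|T|=k}\prod_{t\in T}\xi_i(X_t),\qquad k\ge1.
\]
Variables with different $k$ are orthogonal. For $i\ne j$, $\EE e_{ik}e_{jk}=(-\gamma_i\gamma_j)^k$, where $\gamma_i^2=p_i/(1-p_i)\le2p_i$. Hence the covariance matrix of $(e_{ik})_i$ has largest eigenvalue at most $1+\max\gamma_i^2$ for odd $k$, and at most $1+\sum\gamma_i^4$ for even $k$.
\end{IEEEproof}

\begin{lemma}\label{lem:mom}
Let $A$ contain no heavy symbol, and let $Z=\sum_{i\in A}f_i(N_i)$, where $|f_i|\le B$ and $f_i$ is supported on $\{1,\dots,2r\}$. Put $v(Z)=\sum_i\EP f_i(N_i)^2$. Then $\|Z-\EP Z\|_2\le(1+o(1))\sqrt{v(Z)}$. Conditionally on $N_a=l$, for $a\in A$, the same bound holds with $2B$ added, and
\begin{equation}\label{eq:condmean}
\EE[Z\mid N_a=l]=\EP Z+f_a(l)-\EP f_a(N_a)+O\big(n^{-1/2+o(1)}\sqrt{v(Z)}\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
For $j\le2r$, \eqref{eq:ratio} shows that $\PP(N_i=j)$ equals $(1+O(n^{-1+o(1)}))P_{\lambda_i}(j)$. So does $\PP(N_i=j\mid N_a=l)$ for $i\ne a$. By Cauchy--Schwarz and $\sum_i(1-P_{\lambda_i}(0))\le n$, we have $\sum_i\EP|f_i(N_i)|\le\sqrt{nv(Z)}$. This proves \eqref{eq:condmean} and $\EE Z-\EP Z=o(\sqrt{v(Z)})$. Both variances are at most $(1+o(1))v(Z)$ by Lemma~\ref{lem:var}, because the other counts are multinomial given $N_a$.
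\end{IEEEproof}

\begin{lemma}\label{lem:filter}
Let $\theta\in I$ and $d_j=rc_{j-1}-\theta c_j$. In Case II, the following hold.
\begin{enumerate}
\item $|c_j|\le C\Omega e^{-s|j|/2}$ and $|d_j|\le Cr\Omega^2e^{-s|j|/2}$.
\item For $|x|\le(1+2\eps)s$, we have $\sum_jc_j^2e^{jx}\le C\Omega$ and $\sum_jd_j^2e^{jx}\le(1+O(\eps))r^2J$.
\item For $\lambda\ge0$ and $k\in\{l,r\}$, we have $\big|\sum_{j=1}^{2r}c_{j-k}P_\lambda(j)-P_\lambda(k)\big|\le\lambda n^{-10}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $z=\xi+i\upsilon$ with $|\upsilon|\le\frac\pi4\cdot\frac{1+2\eps}{1+3\eps}$,
\[
|\tanh z|^2=\frac{\cosh2\xi-\cos2\upsilon}{\cosh2\xi+\cos2\upsilon}\le1-ce^{-2|\xi|},\qquad |1-\tanh^2z|\le4e^{-2|\xi|}.
\]
Thus $F$ is analytic and $2\pi$-periodic on the strip $|\operatorname{Im}\zeta|\le(1+2\eps)s/2$. Take $\zeta$ in this strip with $\omega=\operatorname{Re}\zeta\in[-\pi,\pi]$, and put $Y=De^{-\pi|\omega|/\sigma}$. The factor $k=0$ in \eqref{eq:filter} gives $|1-F|\le e^{-cY}$. The inequality $|1-\prod z_k|\le\sum|1-z_k|$, valid for $|z_k|\le1$, gives $|F|\le CY$. Hence
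\[
|F(\zeta)|\le\on\{|\omega|\le\Omega_1\}+Ce^{-\pi||\omega|-\Omega_1|/\sigma},\qquad
\Omega_1=\min\Big(\pi,\frac{\sigma\log D}{\pi}\Big)\in[\Omega,(1+4\eps)\Omega].
\]
The $d_j$ are the Fourier coefficients of $(re^{i\zeta}-\theta)F(\zeta)$, and $|re^{i\zeta}-\theta|\le r|e^{i\omega}-1|+Crs$. Computing Fourier coefficients on the lines $\operatorname{Im}\zeta=\pm s/2$ gives 1). Parseval's identity on the line $\operatorname{Im}\zeta=-x/2$ bounds the two sums in 2) by $C\Omega$ and $r^2(J(\Omega_1)+Cs\Omega^2)$. This gives 2), since $s\Omega^2=o(J)$.

For 3), first let $\lambda\ge r/2$. Extending the sum to all $j\ge0$ changes it by at most $Ce^{-sl/2}$. By Fourier inversion, the extended sum differs from $P_\lambda(k)$ by at most
\[
\max_{|\omega|\le\pi}|1-F(\omega)|e^{-\lambda(1-\cos\omega)}\le\max_{|\omega|\le\pi}e^{-cY-cr\omega^2}.
\]
If $|\omega|\le\frac{\sigma}{2\pi}\log\log L$, then $Y\ge L\sqrt{\log L}$. Otherwise, $r\omega^2\ge cL(\log\log L)^2$. By \eqref{eq:caseII}, both errors are smaller than any fixed negative power of $n$.

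Now let $\lambda<r/2$. Use $P_\lambda(j)\le\lambda P_\lambda(j-1)$, and bound both $|c_{j-k}|$ and $\on\{j=k\}$ by $Ce^{s(j-r)/2}$. Each of the two terms in 3) is then at most $C\lambda\exp(\lambda(e^{s/2}-1)-sr/2)\le C\lambda e^{-sr/5}$ in absolute value.
\end{IEEEproof}

\noindent\textbf{Step 1: Symbols outside $I$.}
Let $N$ be Poisson with mean $\lambda$. If $\lambda>r+w$, then $\log\EE e^{-s(N-r)}$ is at most
\[
-ws+(1+o(1))rs^2/2=-(1+2\eps+o(1))L .
\]
If $\lambda<r-w$, the same holds for $\log\EE e^{s(N-r)}$. Fix a part $A$. Using $P_\lambda(j)\le\lambda P_\lambda(j-1)$, we obtain
\begin{equation}\label{eq:stray}
\sum_{i\in A:\,\lambda_i\notin I}\ \sum_{j\ge1}e^{-s|j-r|}P_{\lambda_i}(j)\le C\tau,\qquad \tau=\frac1n+np(A)e^{-(1+\eps)L}.
\end{equation}
The sum of $\tau$ over all parts is at most $Kn^{-c}$. Write $X\lesssim Y$ to mean
\[
X\le(1+O(\eps))Y+o(\rho)+n^{o(1)}\tau .
\]
It suffices to show that $n^2$ times the expected loss of $A$ is $\lesssim\rho$.

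Let $A'=\{i\in A:\lambda_i\in I\}$, $S=S_l^{A'}$, $\phi=|S|$ and $\hat\theta=n\hat p^A$. Put
\[
\ell=\frac1\phi\Big(\sum_{i\in S}(\lambda_i-\hat\theta)\Big)^2 .
\]
Then $n^2$ times the loss is at most $\big(\sqrt\ell+\Lambda(\phi_l^{A\setminus A'})^{1/2}\big)^2$. By \eqref{eq:stray} and \eqref{eq:ratio}, it remains to prove $\EE\ell\lesssim\rho$.

Let $b_i=P_{\lambda_i}(l)$ and $m=\sum_{A'}b_i$. Since $\ell\le4w^2\phi$, we are done if $m\le\rho/(4w^2)+\tau$. Otherwise, \eqref{eq:caseII} gives
\begin{equation}\label{eq:mlarge}
m\ge\tau,\qquad m\ge(1+J/s^2)/5,\qquad\text{and hence } m\gg\Omega .
\end{equation}
We assume this from now on.

\noindent\textbf{Step 2: Linearization.}
Put $\theta=\sum_{A'}b_i\lambda_i/m\in I$ and $x_i=\lambda_i-\theta$. Then $\sum_{A'}b_ix_i=0$ and $\sum_{A'}b_ix_i^2\le mw^2$. Define
\[
T=\sum_{i\in S}x_i,\qquad U=r\tilde\phi_{l+1}^A-\theta\tilde\phi_l^A,\qquad V=\tilde\phi_l^A-m .
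\]
Thus $\hat\theta=\clip(\theta+U/(m+V))$ when $m+V\ne0$. We claim that $|\hat\theta-\clip(\theta+U/m)|\le4w|V|/m$. This is immediate if $|V|\ge m/2$. Otherwise, it follows because multiplying $y$ by $a>0$ changes $\clip(\theta+y)$ by at most $2w(1-\min(a,1/a))$. Since $\theta+T/\phi\in I$, the claim gives
\begin{equation}\label{eq:lin}
\sqrt\ell\le\sqrt\phi\,\Big|\frac T\phi-\frac Um\Big|+\frac{4w\sqrt\phi\,|V|}{m}.
\end{equation}

We have $U=\sum_Af(N_i)$ with $f(j)=d_{j-l}\on\{1\le j\le2r\}$. By Lemma~\ref{lem:filter}, $\EP f(N_i)=b_ix_i+O(r\lambda_in^{-10})$. That lemma, \eqref{eq:tilt} and \eqref{eq:stray} also give
\[
|\EP U|+|\EP V|\le n^{o(1)}\tau,\qquad v(U)\le(1+O(\eps))r^2Jm+n^{o(1)}\tau,\qquad v(\tilde\phi_l^A)\le C\Omega m+C\tau .
\]
Moreover, $v(T)\le mw^2$. We have $v(T-U)=v(T)+v(U)$, because the cross term is $-2f(l)\sum_{A'}b_ix_i=0$. Lemma~\ref{lem:mom} and \eqref{eq:mlarge} now give
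\begin{equation}\label{eq:moments}
\frac{\EE T^2}{m}\lesssim w^2,\qquad\frac{\EE(T-U)^2}{m}\lesssim w^2+r^2J,\qquad\frac{\EE U^2}{m}\lesssim r^2J,\qquad\frac{w^2\EE V^2}{m}\lesssim0 .
\end{equation}
Here we used $\tau^2/m\le\tau$ and $w^2\Omega=o(r^2J)$. The last two bounds also hold conditionally on $N_a=l$ for $a\in A'$, since the additional terms $Cr^2\Omega^4/m$ and $Cw^2\Omega^2/m$ are $o(\rho)$.

\noindent\textbf{Step 3: The case $m\ge n^{1/10}$.}
By the Chernoff bound for Poisson counts, $|\phi/m-1|\le n^{-1/30}$ outside an event of actual probability at most $2e\sqrt n\exp(-n^{1/30}/3)$. That event is negligible because $\ell\le4w^2n$. Outside it, \eqref{eq:lin} gives
\[
\sqrt{m\ell}\le(1+o(1))|T-U|+o(1)|T|+5w|V| .
\]
By \eqref{eq:moments}, $\EE\ell\lesssim w^2+r^2J\lesssim\rho$.

\noindent\textbf{Step 4: The case $m<n^{1/10}$.}
We have $\EE[\phi U^2]=\sum_{a\in A'}\PP(N_a=l)\,\EE[U^2\mid N_a=l]$, and likewise for $V$. Hence $\EE[\phi U^2]/m^2\lesssim r^2J$ and $w^2\EE[\phi V^2]/m^2\lesssim0$. After expanding the square of the first term in \eqref{eq:lin}, it remains to prove
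\begin{equation}\label{eq:remain}
|\EE[TU]|/m\lesssim0,\qquad \EE[T^2/\phi]\lesssim w^2 .
\end{equation}

For the first bound, insert \eqref{eq:condmean} into $\EE[TU]=\sum_{a\in A'}\PP(N_a=l)\,x_a\,\EE[U\mid N_a=l]$. The term $\EP U+f(l)$ does not depend on $a$, and it is multiplied by $\sum_a\PP(N_a=l)x_a=O(mn^{-1+o(1)})$. The term $\EP f(N_a)$ is $O(w/\sqrt l)$, because $b_a\le l^{-1/2}$. Including the error term of \eqref{eq:condmean}, we obtain $|\EE[TU]|/m\le Cw^2/\sqrt l+n^{-0.4}(1+\tau)$, as required.

For the second bound, first take Poisson counts. For $t\in(0,1]$, weighting their law by $t^\phi$ leaves the events $\{i\in S\}$ independent, with probabilities
\[
\frac{tb_i}{1-(1-t)b_i}=tb_i\Big(1+O\Big(\frac{1-t}{\sqrt l}\Big)\Big).
\]
Under the weighted law, $T$ has variance at most $(1+o(1))tmw^2$ and mean $O(t(1-t)mw/\sqrt l)$. Also, $\EP t^\phi\le e^{-m(1-t)}$. Therefore
\[
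\EP\frac{T^2}{\phi}=\int_0^1\EP[T^2t^{\phi-1}]\,dt\le w^2\int_0^1e^{-my}\Big[(1+o(1))m+\frac{Cm^2y}{l}\Big]dy\le(1+o(1))w^2 .
\]
To return to $n$ samples, realize the Poisson counts from the first $n'$ terms of the same i.i.d.\ sequence, where $n'$ is an independent Poisson variable with mean $n$. We have $|n'-n|\le n^{0.6}$ except with probability $O(1/n)$. By \eqref{eq:ratio}, each draw within $n^{0.6}$ of time $n$ changes $S$ with probability at most $Crm/n$. So the two versions of $S$ differ with probability at most $n^{-0.3+o(1)}$. In both models, $T^2/\phi\le4w^2\phi$ and the second moment of $\phi$ is $O(n^{0.2})$, by independence or Lemma~\ref{lem:var}. Cauchy--Schwarz shows that the two expectations of $T^2/\phi$ differ by $o(1)$. This proves \eqref{eq:remain}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

We perturb the mixing law of a Poisson mixture, a strategy also used in \cite{PW,YY}. Here we prescribe the law of $\log(\lambda_i/r)$ \emph{given that $N_i=l$}. This turns the lower bound into an extremal problem for Laplace transforms.

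\begin{lemma}\label{lem:reduce}
Fix $\delta\in(0,1/5)$. For each $n$, let $\mu$ be a probability measure and $\nu$ a signed measure of total variation at most $n^{o(1)}$, both supported on $\{x:rh(e^x)\le(1-5\delta)L\}$. Put $a(j)=\int e^{jx}d\mu$ and $q(j)=\int e^{jx}d\nu$. Suppose that $\sum_{j\in\ZZ}q(j)^2/a(j)\le H$, where $H\ge n^{-o(1)}$. Then
\begin{equation}\label{eq:reduce}
\frac{n^2\Reg^*}{K}\ge(1-o(1))\,r^2\Big[a(2)-a(1)^2+\frac{(q(1)-a(1)q(0))^2}{H}\Big]-o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{The prior.} Rescale $\nu$ so that $H=1$. Put
\[
\gamma=e^{-\delta L},\qquad m_0=e^{3\delta L},\qquad \kappa=\lceil e^{(1-\delta)L}\rceil,\qquad \mu_t=m_0(\mu+\gamma|\nu|+t\gamma\nu)\quad(|t|\le1).
\]
Each part has $\kappa$ symbols and its own independent parameter $t$, with density $\cos^2(\pi t/2)$. Given $t$, its symbols are independent. A symbol is \emph{active}, with $\lambda_i=re^x$, according to the sub-probability measure $\mu_t(dx)/(\kappa P_{re^x}(l))$. Otherwise it is a \emph{filler}, with $\lambda_i=\Lambda$. On the support of $\mu_t$ we have $re^x\le ru\le\Lambda$ and
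\[
P_{re^x}(l)=e^{-x}P_r(r)e^{-rh(e^x)}\ge n^{-o(1)}e^{-(1-5\delta)L}.
\]
So the probability of being active is at most $n^{o(1)}e^{-\delta L}=o(1)$, and the construction is valid. The sum $\Sigma$ of all these $\lambda_i$ is at most $K\kappa\Lambda\le n^{1-\delta\eta/2}$. One extra symbol, placed in $A_K$, receives the remaining mass.

\emph{Passing to Poisson counts.} By convexity and sufficiency, we may assume that the estimator takes values in $[0,1]$ and is a function of the $K\kappa$ counts of the other symbols. Extend it by zero when their total $y$ exceeds $n$. The total loss is at most $n$. For Poisson counts, Bernstein's inequality shows that $|y-\Sigma|\le n^{1/2-\delta\eta/8}$ except with probability $O(n^{-10})$. On that event, the ratio \eqref{eq:ratio} is $1+o(1)$ and the extra symbol has count $n-y>2r$. All fillers also have count above $2r$, except with probability $O(n^{-10})$.

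Up to the error terms in \eqref{eq:reduce}, we may therefore use Poisson counts and compute the loss over active symbols only. We also reveal which symbols are fillers. Their counts, and the data from the other parts, then act only as independent randomization. So we can consider one part.

\emph{Fisher information.} Each symbol is observed either as a filler or as an active symbol with some count $l+j$. By \eqref{eq:tilt}, the latter has probability $\alpha_j(t)/\kappa$, where $\alpha_j(t)=\beta_j\int e^{jx}d\mu_t$. We have
\[
\sum_{j\ge-l}\frac{\alpha_j'(t)^2}{\alpha_j(t)}\le m_0\gamma^2\sum_{j\ge-l}\beta_j\frac{q(j)^2}{a(j)}\le m_0\gamma^2 .
\]
The filler outcome adds $(\sum_j\alpha_j')^2/(\kappa-\sum_j\alpha_j)$. This is $o(m_0\gamma^2)$ by Cauchy--Schwarz, since $\sum_j\alpha_j=o(\kappa)$. Thus the $\kappa$ symbols carry Fisher information at most $(1+o(1))m_0\gamma^2$.

\emph{Bayes risk.} Let $S$ be the set of active symbols with count $l$, and let $\hat\theta=n\hat p^A$. Given $t$ and the observations, the values $\log(\lambda_i/r)$, $i\in S$, are i.i.d.\ from $\mu_t/\mu_t(\mathbb R)$. Let $\theta_t$ and $v_t$ be the resulting mean and variance of $\lambda_i$. Then $n^2$ times the expected loss equals
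\begin{equation}\label{eq:bayes}
\EE\big[v_t\on\{S\ne\emptyset\}\big]+\EE\big[|S|(\hat\theta-\theta_t)^2\big].
\end{equation}
Since $\gamma\le n^{-\delta\eta}$, while $re^x$ and $\|\nu\|$ are at most $n^{o(1)}$, we have uniformly in $t$
\[
\mu_t(\mathbb R)\sim m_0,\qquad v_t=r^2(a(2)-a(1)^2)+o(1),\qquad \theta_t'=\gamma\big[r(q(1)-a(1)q(0))+o(1)\big].
\]
Also, $\PP(S=\emptyset\mid t)\le e^{-\mu_t(\mathbb R)}\to0$. This handles the first term of \eqref{eq:bayes}. For the second,
\[
\EE\big[|S|(\hat\theta-\theta_t)^2\mid t\big]=\frac{\mu_t(\mathbb R)}{\kappa}\sum_{i=1}^\kappa\EE\big[(\hat\theta-\theta_t)^2\mid t,\ i\in S\big].
\]
Each summand is the risk at $t$ of an estimator based on the other $\kappa-1$ symbols. By \eqref{eq:vt}, the second term of \eqref{eq:bayes} is at least $(1-o(1))m_0(\EE\theta_t')^2/(m_0\gamma^2+\pi^2)$. Since $m_0\gamma^2\to\infty$, \eqref{eq:reduce} follows.
\end{IEEEproof}

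For $l\ge1$, symbols of probability zero do not affect the loss, and $\kappa+1\le n/K$. So this prior fits inside every partition described in the theorem. Under the order constraint, we use the prior in $A_K$ only and give the other parts probability zero. This loses the factor $K$.

It remains to choose $\mu$ and $\nu$, with $\delta=\eps/5$, so that the right side of \eqref{eq:reduce} is at least $(1-O(\eps))\rho$.

\noindent\textbf{Case I.}
Define $s'$ by $e^{s'}=1+(1-\eps)(u-1)$. By convexity, $rh(e^{s'})\le(1-\eps)L$. Fix a constant $b>0$ with $3b\le s'$ for all large $n$. Let $\mu$ put mass $1-\eps$ at $s'$ and mass $\eps$ at $0$.

The sequences $j\mapsto e^{jx}$ with $|x|\le b/4$ span a dense subspace of $\ell^2(\ZZ,e^{-b|j|})$. Indeed, suppose that $(f_j)$ is orthogonal to all of them. Then $\sum_jf_je^{-b|j|}e^{jx}$ is analytic for $|\operatorname{Re}x|<b/2$ and vanishes on an interval, so all its coefficients vanish.

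A dense subspace is also dense in every closed affine subspace of finite codimension. Hence the span contains sequences $q_0,q_1$, independent of $n$, with
\[
q_k(j)=\on\{j=k\}\ \text{ for }j\in\{0,1\},\qquad\sum_{j\ne0,1}q_k(j)^2e^{-b|j|}\le\eps^2 .
\]
Put $q(j)=e^{js'/3}\big(q_0(j)-e^{-s'/3}q_1(j)\big)$. This is the transform of a signed measure $\nu$ on $[0,s']$ with bounded total variation. It satisfies $q(0)=1$ and $q(1)=-1$. Since $a(j)\ge\eps\max(1,e^{js'})$, we have $e^{2js'/3}/a(j)\le e^{-b|j|}/\eps$. So we may take $H=(1+4\eps)(1+1/a(1))$, and
\[
\frac{(q(1)-a(1)q(0))^2}{H}=\frac{a(1)^2+a(1)}{1+4\eps}\ge(1-O(\eps))(u^2+u).
\]

\noindent\textbf{Case II.}
Put $s'=(1-\eps)s$, and let $\mu$ be uniform on $\{-s',s'\}$. By \eqref{eq:caseII}, the support condition holds on $[-s',s']$. Now $a(j)=\cosh(s'j)$, and $a(2)-a(1)^2=\sinh^2s'\ge(1-\eps)^2s^2$. It suffices to find $\nu$ on $[-s',s']$, of total variation at most $n^{o(1)}$, such that
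\begin{equation}\label{eq:goal}
\sum_j\frac{q(j)^2}{\cosh(s'j)}\le(1+o(1))J,\qquad q(1)-q(0)\cosh s'\ge(1-O(\eps))J .
\end{equation}
We first construct a polynomial with these properties, and then represent it by a measure. The logarithmic speed of polynomial approximation with exponential weights is classical \cite{FGR}. The Fourier description through Legendre polynomials goes back to Bateman; see \cite{Koelink}.

\emph{The polynomial.} Let $\chi$ be the even trapezoid that equals $1$ for $|\omega|\le(1-4\eps)\Omega$ and $0$ for $|\omega|\ge(1-3\eps)\Omega$. Put $\psi(\omega)=(e^{-i\omega}-1)\chi(\omega)$ and
\[
G=\big\lfloor e^{(1-2\eps)\pi\Omega/s'}\big\rfloor\le L^{1-\eps}.
\]
With $z=\pi\omega/s'$ and $y=\tanh z$, write $\psi(\omega)=f(y)\sech z$. This correspondence is an isometry between $L^2(dz)$ and $L^2([-1,1],dy)$. Let $f_G$ be the projection of $f$ onto the polynomials of degree at most $G$, and put $\Psi(\omega)=f_G(y)\sech z$.

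The Legendre operator has eigenvalues $k(k+1)$, so
\[
\|f-f_G\|_2^2\le G^{-2}\int_{-1}^1(1-y^2)|f'(y)|^2dy=G^{-2}\int|\partial_z(\psi\cosh z)|^2dz .
\]
On the support of $\psi$ we have $\cosh z=o(G)$, because $\Omega\gg s$. We also have $|\psi|+|\partial_z\psi|\le2\Omega$. Therefore
\begin{equation}\label{eq:approx}
\int|\Psi-\psi|^2d\omega=o(\Omega^3)=o(J).
\end{equation}
The Legendre expansion also gives $\max|f_G|\le(G+1)\|f\|_2\le CG\sqrt{J/s}$. Hence
\begin{equation}\label{eq:tail}
|\Psi(\omega)|\le o(1)\sqrt{J/s}\;e^{-\pi(|\omega|-\Omega)/s'}\qquad(|\omega|\ge\Omega).
\end{equation}

Let $g(x)=\frac1{2\pi}\int\Psi(\omega)e^{i\omega x}d\omega$. It is real, since $\Psi(-\omega)=\overline{\Psi(\omega)}$, and it is bounded by a constant. By Parseval's identity, \eqref{eq:approx}, \eqref{eq:tail} and $\Omega\le\pi$,
\begin{align}
\sum_jg(j)^2&=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_k\Psi(\omega+2\pi k)\Big|^2d\omega\le(1+o(1))J,\label{eq:g1}\\
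g(1)\cosh\frac{s'}2-g(0)\cosh s'&=\frac1{2\pi}\int\Psi(\omega)\big(e^{i\omega}-1+O(s^2)\big)d\omega\ge J\big((1-4\eps)\Omega\big)-o(J).\label{eq:g2}
\end{align}
The function $\Psi$ is a linear combination of the derivatives of $\sech z$ of order at most $G$. Since $\int\sech(\pi\omega/s')e^{i\omega x}d\omega=s'\sech(s'x/2)$, it follows that
\[
g(x)\cosh(s'x/2)=Q(s'x)
\]
for a real polynomial $Q$ of degree at most $G$, with $\max_{[-1,1]}|Q|\le C$.

\emph{The measure.} Put $G'=\lceil L^2\rceil$. On polynomials $\varphi$ of degree at most $G'$, with the supremum norm on $[-1/8,1/8]$, consider the functional
\[
\varphi\mapsto\sum_{k\le G}\frac{Q^{(k)}(0)\,\varphi^{(k)}(0)}{k!}.
\]
Markov's polynomial inequality gives $|Q^{(k)}(0)|\le CG^{2k}$ and $|\varphi^{(k)}(0)|\le(8G'^2)^k\|\varphi\|_\infty$. So the functional has norm at most $e^{O(G\log L)}=n^{o(1)}$. By the Hahn--Banach and Riesz theorems, it is integration against a signed measure $\nu_0$ on $[-1/8,1/8]$ with $\|\nu_0\|\le n^{o(1)}$. In particular, $\int x^kd\nu_0=Q^{(k)}(0)$ for $k\le G'$. For every real $y$,
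\[
\Big|\int e^{xy}d\nu_0(x)-Q(y)\Big|\le\|\nu_0\|\sum_{k>G'}\frac{(|y|/8)^k}{k!}\le\|\nu_0\|\,2^{-G'}e^{|y|/4}\le\frac{e^{|y|/4}}{n}.
\]
Let $\nu$ be the image of $\nu_0$ under $x\mapsto s'x$. Then
\[
q(j)=g(j)\cosh(s'j/2)+O(n^{-1}e^{s'|j|/4}).
\]
The error term has squared norm $O(n^{-2}/s)=o(J)$ under the weight $1/\cosh(s'j)$. Since $\cosh^2(x/2)\le\cosh x$, the bounds \eqref{eq:g1} and \eqref{eq:g2} imply \eqref{eq:goal}.

Letting $\eps\to0$ in both cases proves the theorem. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:lower} is matched by Theorem~\ref{thm:gt} in Case I, and by Theorem~\ref{thm:smooth} with $\eps\to0$ in Case II. This proves the formula for $\Reg^*$.

Next we show that the bound of Theorem~\ref{thm:gt} is attained. Use the prior of Lemma~\ref{lem:reduce} with $\nu=0$ and $\mu$ a point mass at $\log u'$, where $u'=1+(1-\eps)(u-1)$. As before, we may use Poisson counts and ignore the fillers. In each part, $\phi_l/m_0\to1$ in probability. The variable $\phi_{l+1}-u'\phi_l$ is a sum of independent centered terms bounded by $u'$, with total variance $m_0(u'^2+u')$. By the central limit theorem, $n^2$ times the loss of \eqref{eq:gt}, divided by $r^2(u'^2+u')$, converges in law to $\chi_1^2$. Fatou's lemma and $\eps\to0$ show that the worst-case regret of \eqref{eq:gt} is $(1+o(1))Kr^2(u^2+u)/n^2$.

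In Case I this is asymptotic to $\Reg^*$, and $l/l^*\to0$. In Case II its ratio to $\Reg^*$ is asymptotic to $2/(s^2+J)$, which tends to $1$ exactly when $\Omega\to\pi$. By \eqref{eq:caseII}, $\Omega\sim\pi\min(1,\sqrt{l^*/l})$, and the claim follows. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:gain}}

Write $M_l=M_l^A+M_l^B$ and $\phi_l=\phi_l^A+\phi_l^B$. For any constant $x$, the error of the one-level oracle minus that of the two-level oracle equals
\[
\frac{(M_l^A-x\phi_l^A)^2}{\phi_l^A}+\frac{(M_l^B-x\phi_l^B)^2}{\phi_l^B}-\frac{(M_l-x\phi_l)^2}{\phi_l}.
\]
By Cauchy--Schwarz, the first two terms have total expectation at least $m_A(\bar p_A-x)^2+m_B(\bar p_B-x)^2\ge\Gamma$.

Let $S$ be the set of non-heavy symbols with count $l$. Put $\phi=|S|$, $m=\EE\phi$ and $\beta=\Lambda/n$. Choose $x\in[0,\beta]$ so that $T=\sum_{i\in S}(p_i-x)$ has mean zero. The third term is at most $2T^2/\phi+2(\phi_l-\phi)$, and $\EE(\phi_l-\phi)\le n^{-11}$. If $m=0$, then $T=0$. Otherwise, Lemma~\ref{lem:var} and Chebyshev's inequality give
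\[
\EE\frac{T^2}{\phi}\le\frac{2\,\EE T^2}{m}+\beta^2\,\frac m2\,\PP\Big(\phi<\frac m2\Big)=O(\beta^2).
\]
Finally, by Theorem~\ref{thm:gt}, the expected error of \eqref{eq:gt} exceeds that of the two-level oracle by $O(\beta^2)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BT} H.~Balasundaram and A.~Thangaraj, ``Distribution estimation with side information,'' arXiv:2601.08535, 2026.

\bibitem{Good} I.~J. Good, ``The population frequencies of species and the estimation of population parameters,'' \emph{Biometrika}, vol.~40, 1953.

\bibitem{RTS} N.~Rajaraman, A.~Thangaraj, and A.~T. Suresh, ``Minimax risk for missing mass estimation,'' arXiv:1705.05006, 2017.

\bibitem{YY} J.~Yi and L.~You, ``Minimax missing-mass estimation beyond uniformity,'' arXiv:2612.09184, 2026.

\bibitem{Yi} J.~Yi, ``The price of similarity in Good--Turing estimation,'' arXiv:2611.38912, 2026.

\bibitem{AJOS} J.~Acharya, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh, ``Optimal probability estimation with applications to prediction and classification,'' in \emph{Proc. COLT}, 2013.

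\bibitem{OS} A.~Orlitsky and A.~T. Suresh, ``Competitive distribution estimation: Why is Good--Turing good,'' in \emph{Proc. NIPS}, 2015.

\bibitem{HNSW} Y.~Han, J.~Niles-Weed, Y.~Shen, and Y.~Wu, ``Besting Good--Turing: Optimality of non-parametric maximum likelihood for distribution estimation,'' arXiv:2509.07355, 2025.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Sharp regret bounds for empirical Bayes and compound decision problems,'' arXiv:2109.03943, 2021.

\bibitem{GL} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\bibitem{Robbins} H.~Robbins, ``An empirical Bayes approach to statistics,'' in \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, 1956.

\bibitem{FGR} G.~Freud, A.~Giroux, and Q.~I. Rahman, ``Sur l'approximation polynomiale avec poids $\exp(-|x|)$,'' \emph{Canad. J. Math.}, vol.~30, 1978.

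\bibitem{Koelink} H.~T. Koelink, ``On Jacobi and continuous Hahn polynomials,'' \emph{Proc. Amer. Math. Soc.}, vol.~124, 1996.

\end{thebibliography}

\end{document}
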